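# Oblivious Referees for Muller Games: $2^{n^{1/2+o(1)}}$ Moves Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** How long must a referee watch a Muller game before he can stop it without changing who has a winning strategy? The scoring criteria of McNaughton and of Fearnley and Zimmermann are *oblivious*: they read only the sequence of visited vertices and name a set of vertices, which is then looked up in the winning condition. The faster of them takes up to $3^n$ moves on $n$ vertices. We determine the optimal duration of oblivious referees up to a logarithmic factor in the exponent: $2^{O(\sqrt n\log n)}$ moves suffice, and $2^{\Omega(\sqrt n)}$ moves are necessary. If the referee is told how the vertices are divided among $k\le\sqrt n$ teams, and must be correct for every coalition of teams, the optimal worst-case duration is $2^{\Theta(k+\log n)}$.

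## 1 Introduction

A Muller game is played forever on a finite graph, and the set of vertices visited infinitely often decides who wins. McNaughton [14] asked whether a referee could end such a game early. His referee counts, for each set $F$, how often all of $F$ has been visited since the play was last outside $F$. When this *score* reaches $|F|!+1$, he stops the play and awards it to the player for whom $F$ is winning. The criterion is *sound*: the same player has a winning strategy in the finite and in the infinite game. Fearnley and Zimmermann [5] proved that a score of three is enough, so that plays on $n$ vertices end within $3^n$ moves. This leaves open how fast a referee can be.

The question is only meaningful if the referee's knowledge is limited, since a referee who is handed the whole game can solve it before the first move. Both scoring criteria use very little. They do not consult the edges, the owners of the vertices, or the winning condition. They read the sequence of vertices and name a set that stands in for the infinity set. We call such referees *oblivious*.

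Obliviousness has a useful consequence. Suppose the vertices are shared among many players. Any coalition can be regarded as Player 0, so one sound oblivious referee preserves what every coalition can enforce, for all Muller objectives at once.

A referee need not wait for the set he names to be played out. Moves carry information: a player who keeps returning to a vertex with two harmless successors can use it to send bits. There are two obstacles to exploiting this. The referee does not know whose messages to believe, and the opponent may keep the token away from the vertices that need to be heard. We determine the cost of these obstacles.

**Our contribution.** We construct a sound oblivious referee that stops every play within $2^{O(\sqrt n\log n)}$ moves. We also prove that every sound oblivious referee needs $2^{\Omega(\sqrt n)}$ moves, even on one fixed graph of out-degree at most two. To our knowledge, $3^n$ was the best published upper bound for these referees, and no superpolynomial lower bound was known.

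The same proofs show that the superpolynomial cost comes from the number of parties the referee has to satisfy. If the vertices are divided into $k\le\sqrt n$ known teams, and Player 0 is an unknown union of teams, the optimal worst-case duration is $2^{\Theta(k+\log n)}$. Finally, no refinement of scoring can match our upper bound: a referee who always names the vertex set of a segment of the play needs $2^{\Omega(n)}$ moves.

**Related work.** Stopping at the first cycle goes back to Ehrenfeucht and Mycielski [4] and is studied in general by Aminof and Rubin [1]. Scores have been used to reduce Muller games to safety games [15] and to stop pushdown parity games [6]. Our referee simulates a descent through nested traps. This idea underlies the algorithms of McNaughton [13] and Zielonka [18], and Grinshpun et al. [8] turned it into a game in which two players name traps in turn. Here the descent has to be extracted from ordinary moves, made by vertices whose owners are unknown.

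The lower bound rests on pointer chasing [16]. We use the decomposition into fixed and dense coordinates of Göös et al. [7]. Such decompositions were applied to pointer chasing by Mao, Yang and Zhang [12] and by Viola [17]. Assadi, Chen and Khanna [2] combine pointer chasing with set intersection, as we do in a different way. Kozachinskiy and Vyalyi [11] use communication complexity to bound the size of time-bounded separating automata for parity games.

Section 2 fixes notation. Section 3 defines referees, states the main theorems, and treats referees that name segments. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists open problems.

## 2 Definitions

An *arena* $(V,V_0,V_1,E)$ is a finite directed graph without dead ends, with a partition of its vertices between Player 0 and Player 1. We write $n=|V|$. A *Muller game* consists of an arena and a partition $(\mathcal F_0,\mathcal F_1)$ of $2^V$. A *play* $\rho$ is an infinite path, in which the owner of each vertex chooses the successor. Player $i$ wins $\rho$ if the set $\mathrm{Inf}(\rho)$ of vertices occurring infinitely often lies in $\mathcal F_i$. Strategies may depend on the whole history. The *winning region* $W_i$ is the set of vertices from which Player $i$ has a winning strategy.

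**Theorem 1 ([3, 9]).** *In a Muller game, $W_0$ and $W_1$ partition $V$, and Player $i$ has a finite-state winning strategy from each vertex of $W_i$.*

The winner of a play does not depend on any finite prefix. Hence Player $1-i$ has no edge leaving $W_i$, and plays that follow a winning strategy of Player $i$ stay in $W_i$.

For a set $K$ of edges let $K[X]=K\cap(X\times X)$. A nonempty subgraph $(X,K)$ without dead ends is regarded as a game with the inherited owners and winning condition. A *bottom component* of a graph is a strongly connected component that no edge leaves. Logarithms are binary.

The next lemma is a form of the trap characterization in [8, 13, 18].

**Lemma 2.** *Suppose Player $i$ wins $(X,K)$ from every vertex. Then there is $K'\subseteq K$ such that*

1. *$(X,K')$ has no dead ends and retains all edges of $K$ that start in $V_{1-i}$;*
2. *Player $i$ wins $(X,K')$ from every vertex;*
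3. *if $(X,K')$ is strongly connected, then $X\in\mathcal F_i$.*

*Proof.* Take a finite-state winning strategy from some vertex, and form the graph of the pairs (vertex, memory state) reachable under it. Let $S$ be a bottom component of this graph and $Z$ its projection to $X$. Some play following the strategy visits exactly the pairs of $S$ infinitely often, so $Z\in\mathcal F_i$. Player $1-i$ has no edge in $K$ that leaves $Z$. Started at any pair of $S$, the strategy stays in $Z$ and wins.

Obtain $K'$ by deleting the edges that leave $Z$. From outside $Z$, Player $i$ follows a winning strategy for $(X,K)$ and switches if $Z$ is entered. This proves 1 and 2. If $(X,K')$ is strongly connected, then $Z=X$, which proves 3. ∎

## 3 Referees and Finite-time Muller Games

From now on, all referees are oblivious.

**Definition 3 (Referee).** A *referee* on $V$ is a partial function $\mathcal R\colon V^+\to 2^V$ such that every infinite word over $V$ has exactly one prefix $w$ in the domain of $\mathcal R$. We say that he *stops* at $w$ and *names* $\mathcal R(w)$. His *duration* is the largest number of moves, $|w|-1$, of a word in the domain.

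A Muller game on $V$ and a referee define a *finite-time game*, in which Player $i$ wins a play if the named set lies in $\mathcal F_i$. The referee is *sound* if, for every Muller game on $V$, the two games have the same winning regions. Let $T(n)$ be the least duration of a sound referee on $n$ vertices. The theorem of Fearnley and Zimmermann gives $T(n)\le 3^n$. Our main result is the following.

**Theorem 4.** *For all $n$ we have $T(n)\le (n+1)^{3\lceil\sqrt n\rceil+5}$. For $\sqrt n\ge 400$ we have $T(n)>2^{\lfloor\sqrt n/10\rfloor}$.*

Let $\mathcal T$ be a partition of $V$ into *teams*. A referee is *$\mathcal T$-sound* if he preserves the winning regions of all Muller games in which $V_0$ is a union of teams. Soundness is the case of singleton teams. Let $T(n,k)$ be the least number such that every partition into at most $k$ teams has a $\mathcal T$-sound referee of at most that duration.

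**Theorem 5.** *For $n\ge2$ we have $n\le T(n,k)\le 4^k(n+1)^7$. For $400\le k\le\sqrt n$ we have $T(n,k)>2^{\lfloor k/10\rfloor}$. Hence $T(n,k)=2^{\Theta(k+\log n)}$ for $k\le\sqrt n$.*

Before proving these theorems, we show why scores have to be abandoned. A set with positive score is the vertex set of a suffix of the play so far. Every referee who names such a set is therefore subject to the following bound.

**Theorem 6.** *Let $n\ge5$. A sound referee who always names the vertex set of an infix of the play so far has duration at least $3^{\lfloor (n-1)/4\rfloor}$.*

*Proof.* Let $h=\lfloor(n-1)/4\rfloor$. Player 1 owns a hub with edges to vertices $1,\dots,h$ of Player 0. Each vertex $j$ has three private successors, its *responses*, which lead back to the hub. Remaining vertices are isolated self-loops. A set is in $\mathcal F_0$ if it contains a response, and contains all three responses of the largest $j$ of which it contains one. Player 0 wins from the hub by using the responses of each vertex cyclically.

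Let Player 1 choose vertices according to the word $x_h$, where $x_0$ is empty and $x_j=x_{j-1}\,j\,x_{j-1}\,j\,x_{j-1}$. This word, taken from [5], has length $3^h-1$. By induction, the largest letter of any infix of $x_h$ occurs at most twice in that infix. So for $3(3^h-1)$ moves, no infix of the play has its vertex set in $\mathcal F_0$. If Player 0 follows a winning strategy for the finite-time game, the referee cannot stop during these moves. ∎

## 4 A Subexponential Referee

Fix a partition $\mathcal T$ into teams, and an order on $V$ that resolves all arbitrary choices. We describe the referee as if he gave instructions and asked questions. These are functions of the play so far, so the players can work them out for themselves. Nobody is obliged to comply.

### 4.1 Polling the vertices

The referee records the set $H$ of edges used so far. He marks each vertex as *fresh*, *settled* or *rogue*. Initially all vertices are fresh. Whenever the token is on a settled vertex, he instructs it to use one of certain edges in $H$. A move from $u$ is an *event* in the following cases.

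- The vertex $u$ is fresh. If its edge was already in $H$, then $u$ becomes settled.
- The vertex $u$ is settled and violates its instruction. Then $u$ becomes rogue.
- The vertex $u$ is rogue and uses an edge outside $H$.

Each event enlarges $H$ or changes a mark, so there are at most $n^2+2n$ events. They cut the play into at most $(n+1)^2$ *phases*, during each of which $H$ and the marks are constant. At the start of a phase, the referee forgets everything else. Note that every vertex that is not fresh has an $H$-successor.

A *speaker* is a settled vertex with at least two $H$-successors. When instructed to *send a bit*, it is to move to the first or the second of them. A nonempty set $Y$ is *closed* if it contains no fresh vertex, contains all $H$-successors of its settled vertices, and contains some $H$-successor of each of its rogue vertices.

A *question* is a subset of $V$. An *answer* is a subset of $V\times V$, encoded by $n^2$ bits. A *poll* tries to obtain from every speaker an answer to each question on a given list. It proceeds as follows.

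Let $A_0$ consist of the fresh vertices and the speakers that have not yet sent all their bits in this poll. Obtain $A_{l+1}$ from $A_l$ by adding the settled vertices with some $H$-successor in $A_l$, and the rogue vertices with all $H$-successors in $A_l$. Let $A=\bigcup_l A_l$. These sets are recomputed after every bit.

- If the token is on a speaker in $A_0$, that speaker is instructed to send its next bit.
- If it is on a settled vertex in $A_{l+1}\setminus A_l$, that vertex is instructed to move to its first $H$-successor in $A_l$.
- If it is outside $A$, the poll ends with *result* $V\setminus A$.

At the remaining vertices the referee simply watches the move. A poll may end without any move being made.

**Lemma 7.** *Among any $n$ consecutive moves of a poll, one is an event or sends a bit. If a poll ends without an event, its result is closed, and all speakers in the result have answered all questions.*

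*Proof.* A move from $A_{l+1}\setminus A_l$ that is not an event leads into $A_l$, and $A=A_{n-1}$. A move from $A_0$ is an event or sends a bit. This gives the first claim. The result contains the token and is disjoint from $A_0$. Its other closure properties follow from the definition of $A$. ∎

### 4.2 Trials

A *candidate* is a nonempty set $X$ without fresh vertices such that $(X,H[X])$ has no dead ends. Closed sets are candidates. The *answer of a team* to $X$ is the first answer to $X$ given by any of its speakers in the current phase. A candidate $X$ is *ready* if every team with a speaker in $X$ has answered $X$.

For a ready candidate, define $H_X\subseteq H[X]$ as follows. A speaker keeps those of its edges in $H[X]$ that occur in its team's answer, or all of them if none occurs. Every other vertex keeps all its edges in $H[X]$. Let $\mathrm{next}(X)$ be the first bottom component of $(X,H_X)$. It is again a candidate.

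A *trial* has a current set, which initially is a closed set. Between polls, the referee does the following for as long as the current set $X$ of some trial is ready. If $\mathrm{next}(X)=X$, he stops the play and names $X$. Otherwise $\mathrm{next}(X)$ becomes the current set of that trial.

An *agenda* is a rule that says, within a phase, which trials to start and which questions to ask in the successive polls.

**Lemma 8.** *Let $p,q\ge1$. Suppose that an agenda asks at most $q$ questions per poll and, unless an event occurs, stops the play after at most $p$ polls. Then the resulting referee is $\mathcal T$-sound and has duration at most $(n+1)^6pq$.*

*Proof.* At most $n^3pq$ bits are sent in a phase. By Lemma 7, a phase has at most $n(n^3pq+1)\le(n+1)^4pq$ moves. This gives the duration.

For soundness, let $V_0$ be a union of teams. By Theorem 1, it suffices to show that Player $i$ wins the finite-time game from $W_i$. Call a candidate $X$ *good* if she wins $(X,H[X])$ from every vertex. She plays as follows.

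- At a fresh vertex she takes an edge into $W_i$, choosing one outside $H$ if possible.
- At a settled vertex she follows the instruction.
- All her speakers answer a good candidate $X$ with the same set $K'$, obtained by applying Lemma 2 to $(X,H[X])$. Other answers are arbitrary.

The play stays in $W_i$, so all vertices that are not fresh lie in $W_i$. None of her vertices becomes rogue. At each of her settled vertices, $H$ contains exactly the edges into $W_i$.

Every closed set $Y$ is good. Indeed, a winning strategy for the original game uses only edges into $W_i$. At her vertices in $Y$, all these edges belong to $H[Y]$, and the opponent's edges in $H[Y]$ are edges of the original game. So the strategy also wins $(Y,H[Y])$.

Now let $X$ be good and ready, let $K'$ be her answer, and put $X'=\mathrm{next}(X)$. Then $H_X\subseteq K'$, and the two sets agree at her vertices. This includes her vertices that are not speakers, since their only edge belongs to $K'$. Thus none of her edges in $K'$ leaves $X'$, while all the opponent's edges in $H[X']$ belong to $K'$. Her winning strategies for $(X,K')$ therefore win $(X',H[X'])$, so $X'$ is good.

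Hence the current set of every trial is good. If the referee names $X$, then $(X,H_X)$ is strongly connected, and so is $(X,K')$. Lemma 2 gives $X\in\mathcal F_i$. ∎

With few teams, a simple agenda suffices.

*Proof of the upper bound in Theorem 5.* For a set $C$ of teams, let $Y_C$ be the union of all closed sets whose speakers all belong to teams in $C$. If $Y_C$ is nonempty, it is itself such a closed set. At the beginning of a phase, start one trial for each $C$ with nonempty $Y_C$. In every poll, ask the current sets of all trials.

Suppose a poll has result $Y$, and let $C$ be the set of teams with a speaker in $Y$. Then $Y\subseteq Y_C$, so the trial for $C$ exists, and by Lemma 7 its current set is ready. Thus every poll stops the play or shrinks the set of some trial. Lemma 8 applies with $p=n2^k$ and $q=2^k$. ∎

### 4.3 An agenda for singleton teams

With $n$ teams we cannot wait for a result to recur. Instead, we let several polls together cover the vertices of a trial. The next lemma uses the decomposition into segments containing the whole alphabet that is familiar from Simon's congruence (see [10]).

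**Lemma 9.** *Let $Y_1,\dots,Y_p$ be nonempty subsets of an $n$-element set, with $p\ge\binom{n+r}{r}$. Then there are an index $t$ and $r$ disjoint intervals within $\{t+1,\dots,p\}$ such that $Y_t\subseteq\bigcup_{j\in I}Y_j$ for each of these intervals $I$.*

*Proof.* We use induction on $n+r$. The case $r=0$ is trivial and the case $n=0$ is vacuous. Otherwise, let $s$ be the largest index such that $Y_s\cup\dots\cup Y_p$ is the union of all the sets. By Pascal's identity,
$$s-1\ge\binom{n+r-1}{r-1}\qquad\text{or}\qquad p-s\ge\binom{n-1+r}{r}.$$
In the first case, induction gives an index and $r-1$ intervals before $s$, and we add the interval $\{s,\dots,p\}$. In the second case, the sets after $Y_s$ use at most $n-1$ elements, and induction applies to them. ∎

*Proof of the upper bound in Theorem 4.* Let $r=\lceil\sqrt n\rceil$ and $p=\binom{n+r}{r}\le(n+1)^r$. After each poll, start a trial with its result. In each poll, ask every set that arises from the current set of some trial by deleting fewer than $r$ vertices. Each of the first $p$ polls has at most $q=p(n+1)^{r-1}$ questions.

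Suppose that $p$ polls end without an event and the referee has still not stopped. Apply Lemma 9 to their results, and consider the trial started with $Y_t$. Let $X$ and $X'$ be its current sets before and after one of the $r$ intervals. Then $X'\subseteq X\subseteq Y_t$.

If $|X\setminus X'|<r$, then $X'$ was asked in every poll of the interval. The results of these polls cover $X'$, so $X'$ is ready by Lemma 7. The referee would then have replaced or named it. Hence the trial loses at least $r$ vertices in each interval, and at least $r^2\ge n$ in total. This is impossible, because candidates are nonempty.

Lemma 8 now gives a sound referee of duration at most $(n+1)^6pq\le(n+1)^{3r+5}$. ∎

## 5 The Lower Bound

This section is devoted to the following lemma.

**Lemma 10.** *Let $h\ge40$ and $n\ge100h^2$. There are a graph on $n$ vertices of out-degree at most two and a partition of its vertices into $2h+5$ teams with the following property. Every referee who preserves the winning regions of all Muller games on this graph in which $V_0$ is a single team has duration greater than $2^h$.*

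The idea is that any team might be Player 0, so the named set has to satisfy all teams. We give the teams private tables. A set that satisfies everyone must display a chain of table look-ups, which descends through layers of teams and then climbs back. A scheduler admits the teams according to a binary counter, and this leaves no time to complete any such chain. Two further teams make sure that the climb cannot start from an invented value.

### 5.1 The games

Put $m=3h$, $\Sigma=\{0,1\}^m$ and $Q=2^m$. We identify $0,\dots,h$ with distinct elements of $\Sigma$. The letter $w$ always denotes a binary word of length at most $h$.

A *switch* is a vertex $s$ with two private successors $s^0,s^1$, each of which has one outgoing edge. A *register* is a series of $m$ switches, in which both successors of a switch lead to the next switch. Passing through a register *writes* an element of $\Sigma$. A *block* is a series of registers. Each of the following teams is one block.

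- For $1\le i\le h+1$ and $a\in\{0,1\}$, team $P_{i,a}$ has registers $\mathsf D_{i,a},\mathsf E_{i,a},\mathsf U_{i,a}$.
- Alice has registers $\mathsf C_0,\dots,\mathsf C_h$, $\mathsf A_0,\dots,\mathsf A_h$ and $\mathsf Z$.
- Bob has registers $\mathsf B_0,\dots,\mathsf B_h$.

The last team, the *scheduler*, has switches $s_1,\dots,s_h$. For $i\le h$, layer $i$ starts at $s_i$, the vertex $s_i^a$ leads to $P_{i,a}$, and both blocks lead to layer $i+1$. Layer $h+1$ consists of $P_{h+1,0}$ followed by $P_{h+1,1}$. After it come Alice, Bob, and again $s_1$. Plays start at $s_1$, and one trip back to $s_1$ is a *lap*.

This uses $3h+3m(9h+10)\le100h^2$ vertices. Any remaining vertices are isolated self-loops of the scheduler. Below, $P$ ranges over the teams other than the scheduler.

The look-ups are called *steps*. For every $w$, with $j=|w|$, there are the following steps.

| step | owner | predecessor |
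|---|---|---|
| $d_{wa}$, for $a\in\{0,1\}$ | $P_{j+1,a}$ | $d_w$ (none if $j=0$) |
| $e_w$ | $P_{j+1,0}$ | $d_{w1}$ |
| $u_{w,i}$, for $1\le i\le j$ | $P_{i,w_i}$ | $e_w$ if $i=j$, otherwise $u_{w,i+1}$ |

A step and its predecessor always have different owners. The *cells* of $P_{i,a}$ are the pairs $(\nu,x)$, where $\nu$ is one of its steps and $x\in\Sigma$. The cells of Alice, and also those of Bob, are the pairs $(w,x)$. A *table* of a team assigns an element of $\Sigma$ to each of its cells.

A set $F$ *sets* the switch $s$ to $a$ if $s^a\in F$ and $s^{1-a}\notin F$. We write $F[\mathsf R]=x$ if $F$ sets the switches of register $\mathsf R$ to the bits of $x$. We say that $F$ *spells* $w$ if it sets $s_i$ to $w_i$ for all $i\le|w|$. A level $j\in\{0,\dots,h\}$ is *approved* in $F$ if $F$ spells a word of length $j$, the values $F[\mathsf C_j]$, $F[\mathsf A_j]$ and $F[\mathsf B_j]$ are defined, and $F[\mathsf A_j]=F[\mathsf B_j]$.

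Each rule below belongs to the team that owns the register in its conclusion, and $t$ denotes that team's table. Rules (1)–(7) have one instance for each $w$, with $j=|w|$, and each $x\in\Sigma$. Every instance has the additional premise that $F$ spells $w$.

1. If $F[\mathsf D_{j,w_j}]=x$, then $F[\mathsf D_{j+1,a}]=t(d_{wa},x)$, for $a\in\{0,1\}$. For $j=0$ the premise is $x=0^m$.
2. If $F[\mathsf D_{j+1,1}]=x$, then $F[\mathsf E_{j+1,0}]=t(e_w,x)$.
3. If $F[\mathsf E_{j+1,0}]=x$, then $F[\mathsf C_j]=x$.
4. If $F[\mathsf C_j]=x$, then $F[\mathsf A_j]=t(w,x)$.
5. If $F[\mathsf C_j]=x$, then $F[\mathsf B_j]=t(w,x)$.
6. For $j\ge1$: if $F[\mathsf Z]=j$ and $F[\mathsf C_j]=x$, then $F[\mathsf U_{j,w_j}]=t(u_{w,j},x)$.
7. For $1\le i<j$: if $F[\mathsf Z]=j$ and $F[\mathsf U_{i+1,w_{i+1}}]=x$, then $F[\mathsf U_{i,w_i}]=t(u_{w,i},x)$.
8. If some level is approved in $F$, then $F[\mathsf Z]$ is defined and is an approved level.

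Let $\mathcal F(P,t)$ consist of the infinity sets of plays from $s_1$ that are disjoint from $P$ or satisfy all rules of $P$. Let $\mathcal G(P,t)$ be the Muller game with $V_0=P$ and $\mathcal F_0=\mathcal F(P,t)$.

**Lemma 11.** *Player 0 wins $\mathcal G(P,t)$ from $s_1$.*

*Proof.* She maintains a *snapshot*: the set containing, for each switch $s$, the successor chosen most recently (initially $s^0$). If the infinity set $F$ sets a switch, then from some point on the snapshot sets it in the same way. We may assume that $P$ is visited infinitely often.

Consider one of her registers other than $\mathsf Z$. Among the instances of (1)–(7) that have this register in their conclusion, at most one has its premises true in the snapshot. Indeed, the register determines $j$ in (1)–(5), the content of $\mathsf Z$ determines $j$ in (6) and (7), and the snapshot then determines $w$ and $x$. On entering the register, she writes the value that this instance demands, if there is one. Premises that hold in $F$ eventually hold in every snapshot. She then always writes the demanded value, so the conclusion holds in $F$.

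It remains to treat Alice's register $\mathsf Z$. The *view* of level $j$ is the part of the snapshot that concerns $s_1,\dots,s_j$, $\mathsf C_j$, $\mathsf A_j$ and $\mathsf B_j$. These switches are passed in every lap. Hence $j$ is approved in $F$ exactly if its view is eventually constant and $j$ is then approved in the snapshot. Among the levels approved in the snapshot, Alice writes the one whose view has been unchanged for longest, breaking ties by index. If some level is approved in $F$, then levels whose views keep changing are eventually never chosen. Her choice therefore stabilizes at a level approved in $F$, and (8) holds. ∎

### 5.2 The schedule

Assume that a referee as in Lemma 10 has duration at most $2^h$. By Lemma 11, we can fix for every $P$ and $t$ a winning strategy of Player 0 from $s_1$ in the finite-time version of $\mathcal G(P,t)$.

Give each team $P$ a table $t_P$, and let it follow the corresponding strategy. We consider $2^h$ laps, indexed by $\{0,1\}^h$ in lexicographic order. In lap $\ell$, the scheduler moves from $s_i$ to $s_i^{\ell_i}$. The referee stops during these laps. The play is consistent with the strategy of every team, so the named set $F$ satisfies
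$$F\in\mathcal F(P,t_P)\quad\text{for every }P.\tag{$*$}$$

A *turn* of a team is a passage through its block. The order of the turns does not depend on the tables. For a step $\nu$ with predecessor $\mu$, let $\tau(\nu)$ be the first turn of the owner of $\nu$ after $\tau(\mu)$. If $\nu$ has no predecessor, let $\tau(\nu)$ be its owner's first turn. Put $\tau(\nu)=\infty$ if there is no such turn in the $2^h$ laps. The *last step* of $w$ is $u_{w,1}$ if $w$ is nonempty, and $e_w$ otherwise.

**Lemma 12.** *The finite values $\tau(e_w)$ are pairwise distinct. The last step $\nu$ of every $w$ has $\tau(\nu)=\infty$.*

*Proof.* Let $I_w$ be the interval of laps with prefix $w$. By induction, for nonempty $w$ the turn $\tau(d_w)$ lies in the first lap of $I_w$.

If $|w|<h$, then $\tau(d_{w1})$ lies in $I_{w1}$. This is the second half of $I_w$, and $P_{|w|+1,0}$ has no turn there. If $|w|=h$, then $\tau(d_{w1})$ lies in lap $w$, after the turn of $P_{h+1,0}$. In both cases, $\tau(e_w)$ lies in the lap immediately following $I_w$, or is infinite if there is no such lap. Words of equal length thus give different laps, and words of different lengths give different owners. This proves the first claim.

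Within $I_{w_1\cdots w_{i-1}}$, team $P_{i,w_i}$ has turns only in $I_{w_1\cdots w_i}$. By downward induction on $i$, the turn $\tau(u_{w,i})$ therefore comes after $I_{w_1\cdots w_{i-1}}$. So the last step of $w$ comes after the interval of the empty word, which contains all laps. ∎

### 5.3 Choosing the tables

We next show that the teams cannot communicate the outcome of a step ahead of this schedule.

Let $\mathcal X$ be a nonempty set of tables of one team, with the uniform distribution. A cell is *fixed* if all tables in $\mathcal X$ agree on it, and *free* otherwise. We call $\mathcal X$ *spread* if, for every $l$, any $l$ distinct free cells take any prescribed values with probability at most $(3/(2Q))^l$. If $\mathcal X$ has $\varphi$ fixed cells and contains a fraction $\gamma$ of all tables, its *cost* is
$$c(\mathcal X)=\log(1/\gamma)-\varphi\log(2Q/3).$$

We use three facts, in the manner of [7].

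- **(F1)** We have $\varphi\le2c(\mathcal X)$, because $\gamma\le Q^{-\varphi}$ and $\log(3/2)>1/2$.
- **(F2)** Keeping a fraction $\delta$ of $\mathcal X$ raises the cost by at most $\log(1/\delta)$, because fixed cells stay fixed.
- **(F3)** There is a spread subset of cost at most $c(\mathcal X)$. Indeed, take a nonempty subset of least cost. If it were not spread, conditioning on the offending values would lower its cost.

We shall assign values $\mathrm{val}(\nu)\in\Sigma$ to some of the steps. The *argument* $\arg(\nu)$ is the value of the predecessor of $\nu$, if that value has been assigned. It is $0^m$ if $\nu$ has no predecessor.

**Lemma 13.** *There are nonempty sets $\mathcal X_P$ of tables, and values for exactly the steps with $\tau(\nu)<\infty$, such that:*

- *(a) all choices of tables $t_P\in\mathcal X_P$ produce the same $2^h$ laps;*
- *(b) if $\arg(\nu)$ is defined, then the cell $(\nu,\arg(\nu))$ is fixed to $\mathrm{val}(\nu)$ when $\tau(\nu)<\infty$, and is free when $\tau(\nu)=\infty$;*
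- *(c) a cell $(w,x)$ is fixed to the same value for Alice and for Bob if and only if $\tau(e_w)<\infty$ and $x=\mathrm{val}(e_w)$.*

*Proof.* We start with all tables and shrink the sets turn by turn. Step $\nu$ receives its value in turn $\tau(\nu)$. It is *pending* while it has an argument but no value. When $e_w$ receives its value, we shall *plant* the cell $(w,\mathrm{val}(e_w))$, which means fixing it to a common value for Alice and Bob. A cell is *separated* if no remaining table of Alice agrees on it with a remaining table of Bob. Shrinking preserves both properties.

Between turns we maintain four invariants, all of which hold initially.

- All remaining choices of tables produce the same play so far.
- All sets $\mathcal X_P$ are spread.
- The cell $(\nu,\arg(\nu))$ is fixed to $\mathrm{val}(\nu)$ if $\nu$ has a value, and is free if $\nu$ is pending.
- Every cell that is fixed for Alice or for Bob is planted or separated.

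After the last turn, these give (a)–(c).

Put $M=30h^22^h$. Since $h\ge40$, we have $Q\ge6M^2$. There are fewer than $(h+3)2^{h+1}\le M$ steps. We verify at the end, by induction over the operations below, that the total cost of the sets never exceeds $M$. By (F1), each operation may thus assume that at most $2M$ cells are fixed in total.

*Cleaning.* This operation restores the invariants for Alice and Bob. Let $\mathcal X$ and $\mathcal X'$ be their two sets, in some order. It requires that every fixed cell of $\mathcal X'$ is planted or separated, and that every free cell of $\mathcal X'$ takes each value with probability at most $9/Q$.

Replace $\mathcal X$ by a spread subset, using (F3). Let $J$ be the set of its fixed cells that are neither planted nor separated. These cells are free in $\mathcal X'$. Delete from $\mathcal X'$ every table that agrees with $\mathcal X$ on some cell of $J$. This removes a fraction of at most $9|J|/Q\le1/2$, and so costs at most $18|J|/Q$. The cells of $J$ are now separated.

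The requirement now holds with the two sets exchanged. We exchange them and repeat, until an iteration other than the first has $J=\emptyset$. This happens eventually, because a nonempty $J$ separates new cells. At that point both sets are spread, and all their fixed cells are planted or separated.

*A turn of Alice or Bob.* The history is common to all remaining tables, so what the team writes in this turn depends only on its own table. Keep the tables that give the most frequent behaviour. Then clean, with this team's set as $\mathcal X$.

*A turn of $P=P_{i,a}$.* Let $N$ be the set of its pending steps. These are exactly the steps $\nu$ for which this turn is $\tau(\nu)$. Call $x\in\Sigma$ *used* if, at the start of the turn, it is the second component of a fixed cell of some team. We do the following.

1. Delete the tables of $P$ that have a used value in some cell $(\nu,\arg(\nu))$ with $\nu\in N$. These cells are free and $\mathcal X_P$ is spread, so the fraction deleted is at most $M\cdot2M\cdot3/(2Q)\le1/2$.
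2. Keep the tables with the most frequent tuple of entries in these cells. These entries become the values of the steps in $N$.
3. Keep the tables that give the most frequent behaviour in this turn, and pass to a spread subset by (F3).

Each newly pending step belongs to a different team $P_{i',a'}$, whose set has not changed. Its argument is not used, so its cell is free. The cells of previously pending steps of other teams also remain free.

By Lemma 12, $N$ contains at most one step $e_w$. If it contains one, we plant $\kappa=(w,\mathrm{val}(e_w))$. Since $\mathrm{val}(e_w)$ is not used, $\kappa$ is free for both Alice and Bob. In a spread set, a free cell takes more than $Q/2$ values with probability at least $1/(4Q)$ each. Otherwise its probabilities would sum to at most $3/4+1/8$. So some value has probability at least $1/(4Q)$ at $\kappa$ in both sets. Condition both sets on this value, at a cost of at most $m+2$ each.

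Every other free cell of the two sets now takes each value with probability at most
$$\left(\frac{3}{2Q}\right)^2\cdot4Q=\frac9Q .$$
In particular, it is still free. The requirement for cleaning is therefore met, and we clean.

*The cost.* By (F2), assigning values costs at most $m+1$ per step. Selecting behaviours costs at most $m$ per register passed, and a lap passes $6h+10$ registers. Fewer than $2^{h+1}$ cells are planted. Together, these operations cost less than
$$2^h\bigl(2(h+3)(m+1)+(6h+10)m+4(m+2)\bigr)=2^h(24h^2+62h+14)\le M-1 .$$
The sets $J$ arising in all cleanings are pairwise disjoint and consist of fixed cells. Up to any given operation, their sizes therefore sum to at most $2M$. So cleaning has cost at most $36M/Q<1$ in total, and the total cost never exceeds $M$. ∎

### 5.4 Completing the proofs

*Proof of Lemma 10.* Take the sets given by Lemma 13. By (a), the referee names the same set $F$ for all remaining tables. By $(*)$, we have $F\in\mathcal F(P,t)$ for every $P$ and every $t\in\mathcal X_P$.

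We use the following consequence of (b). Suppose that $\arg(\nu)$ is defined, and that a rule forces $F[\mathsf R]=t(\nu,\arg(\nu))$ for all remaining tables $t$ of the owner of $\nu$. Then this cell is fixed, so $\tau(\nu)<\infty$ and $F[\mathsf R]=\mathrm{val}(\nu)$.

Let $w$ be the longest word spelled by $F$, and let $j=|w|$. Since $F$ is the infinity set of a play from $s_1$, it meets Alice, Bob, every $P_{i,w_i}$ with $i\le j$, and both $P_{j+1,0}$ and $P_{j+1,1}$. The rules of all these teams hold in $F$.

Apply rule (1) successively to $d_{w_1},d_{w_1w_2},\dots,d_w,d_{w1}$, and then rule (2) to $e_w$. This gives $\tau(e_w)<\infty$ and $F[\mathsf E_{j+1,0}]=\mathrm{val}(e_w)$. By rules (3)–(5) and property (c), level $j$ is approved.

By rule (8), $F[\mathsf Z]$ is an approved level $j'$. Let $w'$ be the word of length $j'$ spelled by $F$, which is a prefix of $w$, and let $x=F[\mathsf C_{j'}]$. By rules (4) and (5), the cell $(w',x)$ is fixed to the same value for Alice and Bob. Property (c) gives $\tau(e_{w'})<\infty$ and $x=\mathrm{val}(e_{w'})$.

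If $j'\ge1$, rules (6) and (7) now show in turn that $\tau(u_{w',j'}),\dots,\tau(u_{w',1})$ are finite. In every case, the last step $\nu$ of $w'$ has $\tau(\nu)<\infty$. This contradicts Lemma 12. ∎

*Proof of the lower bounds in Theorems 4 and 5.* Apply Lemma 10 with $h=\lfloor\sqrt n/10\rfloor$ and $h=\lfloor k/10\rfloor$, respectively.

For the bound $T(n,k)\ge n$, take a path $v_1\cdots v_n$ owned by Player 0, and let $\mathcal F_0=\{\{v_n\}\}$. If the only edge from $v_n$ is a self-loop, Player 0 wins from $v_1$. If it leads to $v_{n-1}$, she loses. The two plays agree on their first $n-1$ moves, so the referee cannot have stopped by then. ∎

## 6 Conclusion

A referee with the same information as McNaughton's can end every Muller game after subexponentially many moves, but not after polynomially many. His optimal duration is $2^{n^{1/2+o(1)}}$. If he knows a division into $k$ teams, polynomial worst-case duration is possible exactly when $k=O(\log n)$.

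Two questions remain. The first is the factor $\log n$ between the exponents in Theorem 4, which we have not been able to remove. The second concerns simplicity. Our referee is not meant for human players, and our bound falls below $3^n$ only at a few hundred vertices. It would be interesting to find a subexponential rule that is as easy to follow as keeping score. By Theorem 6, such a rule must sometimes name a set that is not the vertex set of any segment of the play.
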